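# TIKHONOV REGULARIZATION OF PSEUDOMONOTONE VARIATIONAL INEQUALITIES VIA THE INTERMEDIATE VALUE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Nguyen Thanh Hao's convergence theorem for the Tikhonov regularization of variational inequalities with a continuous pseudomonotone operator on a closed convex subset of $\mathbb{R}^n$. The proof uses neither degree theory nor Brouwer's fixed point theorem. When the original problem is solvable, each regularized problem is solved by applying the intermediate value theorem along a single curve. The same argument works for norm-continuous pseudomonotone operators in a real Hilbert space.

*Mathematics Subject Classification.* 49J40, 47J20.

*Key words and phrases.* Variational inequality, pseudomonotone operator, Tikhonov regularization, least-norm solution, elementary proof.

## 1. Introduction

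Throughout, $K$ is a nonempty closed convex subset of $\mathbb{R}^n$ and $F$ maps $K$ into $\mathbb{R}^n$.

**Definition 1.1.** *A point $x\in K$ solves the variational inequality $\mathrm{VI}(K,F)$ if*
$$\langle F(x),y-x\rangle\geqslant 0\quad\forall y\in K.$$
*We write $\mathrm{SOL}(K,F)$ for the set of such points.*

**Definition 1.2.** *The operator $F$ is pseudomonotone if, for all $x,y\in K$,*
$$\langle F(x),y-x\rangle\geqslant 0\ \Longrightarrow\ \langle F(y),y-x\rangle\geqslant 0 .$$

Apart from compactness and the intermediate value theorem, our only tool is the metric projection (see [10, Chapter I]).

**Theorem 1.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space. Every point $v$ has a unique nearest point $P_C(v)$ in $C$, and $P_C$ is continuous. A point $z\in C$ equals $P_C(v)$ if and only if $\langle z-v,y-z\rangle\geqslant0$ for all $y\in C$.*

Tikhonov regularization replaces $F$ by $F_\varepsilon=F+\varepsilon I$, where $\varepsilon>0$ and $I$ is the identity. If $F$ is continuous and monotone and $\mathrm{VI}(K,F)$ is solvable, the regularized solutions converge to the least-norm solution as $\varepsilon\to0^+$ [4, Theorem 12.2.3]. Facchinei and Pang [4, Remark 12.2.4] asked whether pseudomonotonicity suffices, and Hao [6] proved that it does. For later developments see Tam, Yao and Yen [12], Hung and Muu [9] and He [8]. Related surjectivity theorems in Hilbert spaces are given by Brito, Lara and Yuan [2].

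The difficult part of Hao's theorem is the solvability of $\mathrm{VI}(K,F_\varepsilon)$, because $F_\varepsilon$ need not be pseudomonotone. Hao obtains it from [4, Proposition 2.2.3 and Theorem 2.3.4], which rest on degree theory. The quickest alternative we know is to solve the regularized problem on the intersection of $K$ with a large ball by the Hartman–Stampacchia theorem [7], and then to check that the solution lies strictly inside the ball. That deduction is brief, but it leaves the work to a theorem equivalent to Brouwer's. Every proof known to us depends on a result of this strength.

The proof in Section 2 removes this dependence. We truncate the *original* problem, which is pseudomonotone, to the ball of radius $r$. The truncated problem has a distinguished solution $p(r)$, the least-norm point of a convex set, and $p(r)$ is continuous in $r$. Solving $\mathrm{VI}(K,F_\varepsilon)$ then reduces to finding a zero of a continuous function of $r$. No existence theorem for variational inequalities is quoted.

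Several ingredients are borrowed. Lemma 2.1 is a case of the elementary KKM principle for convex sets, and we adapt the argument of Granas and Lassonde [5]; see also [1], and [3] for monotone problems. Lemma 2.2(a) combines Minty's device [11] with the usual localization argument [10, Chapter I]. The implication (ii) ⇒ (iii) and Step 3 below follow [6]. What we have not found in the literature is the use of the curve $p$ to solve the regularized problems, in Lemma 2.2(b) and Step 2.

Section 3 illustrates the curve and explains why the earlier route cannot avoid Brouwer's theorem.

## 2. Convergence theorem

We abbreviate $S=\mathrm{SOL}(K,F)$ and $S_\varepsilon=\mathrm{SOL}(K,F_\varepsilon)$.

**Theorem 2.1** (Hao [6, Theorem 2.1]). *Let $K\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $F:K\to\mathbb{R}^n$ be continuous and pseudomonotone. The following are equivalent:*

(i) *$S_\varepsilon\neq\emptyset$ for all $\varepsilon>0$, and $\lim_{\varepsilon\to0^+}x(\varepsilon)$ exists for every choice of $x(\varepsilon)\in S_\varepsilon$.*

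(ii) *$S_\varepsilon\neq\emptyset$ for all $\varepsilon>0$, and $\limsup_{\varepsilon\to0^+}\|x(\varepsilon)\|<\infty$ for some choice of $x(\varepsilon)\in S_\varepsilon$.*

(iii) *$S\neq\emptyset$.*

*When they hold, $S$ has a unique element of least norm, and this element is the limit in* (i).

The equivalence shows in particular that "some" and "every" are interchangeable in (i) and (ii).

We keep the hypotheses of the theorem in the two lemmas below. Expanding $\|z+(x-z)\|^2$ shows that
$$\langle z,x-z\rangle\geqslant0\ \Longrightarrow\ \|x-z\|^2\leqslant\|x\|^2-\|z\|^2. \tag{2.1}$$
For $r\geqslant r_0:=\min_{x\in K}\|x\|$, put
$$K_r=\{x\in K:\|x\|\leqslant r\},\qquad D_r=\{x\in K:\langle F(y),x-y\rangle\leqslant0\ \ \forall y\in K_r\}.$$
The sets $D_r$ are closed and convex, and they shrink as $r$ grows. By pseudomonotonicity, they all contain $S$.

**Lemma 2.1.** *$D_r\cap K_r\neq\emptyset$ for every $r\geqslant r_0$.*

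*Proof.* Consider the affine functions $g_y(x)=\langle F(y),x-y\rangle$. Since $K_r$ is compact and convex, it suffices to show that, for each nonempty finite $Y\subset K_r$, the function $g=\max_{y\in Y}g_y$ is nonpositive at some point of $\operatorname{conv}Y$. We use induction on $|Y|$. The case $|Y|=1$ holds because $g_y(y)=0$.

Let $|Y|>1$, let $x$ minimize $g$ on $\operatorname{conv}Y$, and suppose that $g(x)>0$. As $x\in\operatorname{conv}Y$, some $w\in Y$ satisfies $\langle F(x),w-x\rangle\geqslant0$. Pseudomonotonicity gives $g_w(x)\leqslant0$. By induction, there is $z\in\operatorname{conv}(Y\setminus\{w\})$ with $g_y(z)\leqslant0$ for all $y\in Y\setminus\{w\}$. At the point $x+t(z-x)$, with $t>0$ small, these $g_y$ are at most $(1-t)g(x)$, while $g_w$ is still less than $g(x)$. This contradicts the choice of $x$. □

Define $p(r)=P_{D_r}(0)$, the least-norm point of $D_r$. By Lemma 2.1, it exists and $\|p(r)\|\leqslant r$.

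**Lemma 2.2.** (a) *The point $p(r)$ solves $\mathrm{VI}(K_r,F)$. If $\|p(r)\|<r$, then $p(r)\in S$.*

(b) *If $r_0\leqslant r\leqslant s$, then $\|p(s)-p(r)\|^2\leqslant s^2-r^2$. In particular, $p$ is continuous.*

*Proof.* (a) Let $x=p(r)$ and $y\in K$. If $y\in K_r$, or if $\|x\|<r$, then $y_t=x+t(y-x)$ lies in $K_r$ for small $t>0$. Since $x\in D_r$, we get $\langle F(y_t),y-x\rangle\geqslant0$. Now let $t\to0^+$.

(b) If $\|p(r)\|<r$, then $p(r)\in S\subset D_s\subset D_r$, so $p(s)=p(r)$. Otherwise $\|p(r)\|=r$. Since $p(s)\in D_r$, Theorem 1.1 gives $\langle p(r),p(s)-p(r)\rangle\geqslant0$, and the estimate follows from (2.1) and $\|p(s)\|\leqslant s$. □

*Proof of Theorem 2.1.* Clearly (i) implies (ii).

(ii) ⇒ (iii). Passing to the limit in $\langle F(x_k)+\varepsilon_kx_k,y-x_k\rangle\geqslant0$ shows that
$$\varepsilon_k\to0^+,\quad x_k\in S_{\varepsilon_k},\quad x_k\to x\quad\Longrightarrow\quad x\in S. \tag{2.2}$$
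Under (ii), boundedness provides such a convergent sequence.

(iii) ⇒ (i). *Step 1: the curve ends at the least-norm solution.* Fix $u\in S$ and let $r>\|u\|$. Since $u\in D_r$, we have $\|p(r)\|\leqslant\|u\|<r$, so $p(r)\in S$ by Lemma 2.2(a). As $S\subset D_r$, the point $p(r)$ is the unique least-norm element of $S$. Call this element $\bar x$. Thus $p(r)=\bar x$ for all $r>\|u\|$.

*Step 2: $S_\varepsilon$ is nonempty.* Fix $\varepsilon>0$ and put $T(x)=P_K(-F(x)/\varepsilon)$. The function
$$\varphi(r)=\|T(p(r))\|-r,\qquad r\geqslant r_0,$$
is continuous by Lemma 2.2(b). We have $\varphi(r_0)\geqslant0$ because $T$ takes values in $K$, and $\varphi(r)=\|T(\bar x)\|-r<0$ for large $r$. Hence $\varphi(r)=0$ for some $r$.

For this $r$, let $x=p(r)$ and $z=T(x)$, so that $\|z\|=r$. By Theorem 1.1,
$$\langle F(x)+\varepsilon z,y-z\rangle\geqslant0\quad\forall y\in K. \tag{2.3}$$
Take $y=x$. Since $z\in K_r$ and $x$ solves $\mathrm{VI}(K_r,F)$, we obtain
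$$\varepsilon\langle z,x-z\rangle\geqslant\langle F(x),z-x\rangle\geqslant0 .$$
By (2.1), $\|x-z\|^2\leqslant\|x\|^2-r^2\leqslant0$. So $z=x$, and (2.3) says that $x\in S_\varepsilon$.

*Step 3: convergence.* For any $x\in S_\varepsilon$,
$$\varepsilon\langle x,\bar x-x\rangle\geqslant\langle F(x),x-\bar x\rangle\geqslant0,$$
where the second inequality comes from $\bar x\in S$ and pseudomonotonicity. By (2.1), $\|x\|\leqslant\|\bar x\|$. Therefore, if $\varepsilon_k\to0^+$ and $x_k\in S_{\varepsilon_k}$, the sequence $\{x_k\}$ is bounded. By (2.2), each of its cluster points is an element of $S$ of norm at most $\|\bar x\|$, and so equals $\bar x$. Hence $x_k\to\bar x$. □

The curve $p$ in fact carries all regularized solutions. This makes finite dimensionality unnecessary, and it also yields [6, Theorem 2.2], which is part (c) below for $H=\mathbb{R}^n$.

**Theorem 2.2.** *Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:K\to H$ be pseudomonotone and continuous in the norm topology. Define $S$, $S_\varepsilon$ and $p$ as above. Then:*

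(a) *$x=p(\|x\|)$ for every $\varepsilon>0$ and every $x\in S_\varepsilon$.*

(b) *The conclusions of Theorem 2.1 hold, with convergence in norm.*

(c) *If $S\neq\emptyset$, each $S_\varepsilon$ is nonempty and norm compact, and $\operatorname{diam}S_\varepsilon\to0$ as $\varepsilon\to0^+$.*

*Proof.* Lemma 2.1 remains valid, because the sets $\{x\in K_r:g_y(x)\leqslant0\}$ are weakly compact and the induction takes place in finite dimensions. So $p$ is well defined, and Lemma 2.2 holds with the same proof.

(a) Put $r=\|x\|$. For $y\in K_r$ we have $\langle F(x),y-x\rangle\geqslant\varepsilon\langle x,x-y\rangle\geqslant0$, so $x\in D_r$ by pseudomonotonicity. For $w\in D_r$ we have $\varepsilon\langle x,w-x\rangle\geqslant\langle F(x),x-w\rangle\geqslant0$, since $x\in K_r$. By Theorem 1.1, $x=P_{D_r}(0)$.

(b) The proof of Theorem 2.1 uses the dimension only to extract convergent subsequences from bounded sequences $x_k\in S_{\varepsilon_k}$. By (a), such a sequence lies in $p([r_0,R])$ for some $R$. This set is norm compact because $p$ is continuous.

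(c) By (a) and Steps 2 and 3, $S_\varepsilon$ is a nonempty subset of the compact set $p([r_0,\|\bar x\|])$. It is closed because $F$ is continuous. Since every choice of $x(\varepsilon)\in S_\varepsilon$ converges to $\bar x$, the diameters tend to $0$. □

## 3. Examples

Although $p$ is built from convex sets, $S_\varepsilon$ need not be convex, and the function $\varphi$ may have many zeros.

**Example 3.1.** Let $K=\mathbb{R}^2$, let $a$ be a unit vector, and let $J$ be the rotation through $\pi/2$. Put
$$F(x)=h(x)J(x-a),\qquad h(x)=\frac{\max\{\|x\|,1/2\}}{\max\{\|x-a\|,1/2\}}.$$
As a positive multiple of a monotone operator, $F$ is pseudomonotone, and $S=\{a\}$. For $\lambda>0$, the equation $J(x-a)+\lambda x=0$ has the unique solution
$$x_\lambda=\frac{a+\lambda Ja}{1+\lambda^2}.$$
Thus $S_\varepsilon=\{x_\lambda:\lambda h(x_\lambda)=\varepsilon\}$. By Theorem 2.2(a), the curve $p$ runs along the semicircle formed by the points $x_\lambda$, from $0$ to $a$. Using $\|x_\lambda\|=(1+\lambda^2)^{-1/2}$ and $\|x_\lambda-a\|=\lambda\|x_\lambda\|$, we find that $S_1$ is the circular arc $\{x_\lambda:1/\sqrt3\leqslant\lambda\leqslant\sqrt3\}$.

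The truncation argument mentioned in Section 1 uses pseudomonotonicity only to obtain a point $u\in K$ with
$$\langle F(x),x-u\rangle\geqslant0\quad\forall x\in K. \tag{3.1}$$
The solvability argument of [6] likewise applies to every continuous $F$ satisfying (3.1). The next example shows that any argument of this generality also proves Brouwer's theorem.

**Example 3.2.** Let $B$ be the closed unit ball of $\mathbb{R}^n$ and let $f:B\to B$ be continuous. On $K=B\times[0,3]$ define
$$F(x,t)=-m(t)\,(f(x),1),\qquad m(t)=\max\{2-t,0\}.$$
The point $u=(0,3)$ solves $\mathrm{VI}(K,F)$, since $F(u)=0$. It also satisfies (3.1), because
$$\langle F(x,t),(x,t)-u\rangle=m(t)\bigl(3-t-\langle f(x),x\rangle\bigr)\geqslant0 .$$
A solution $(x,t)$ of $\mathrm{VI}(K,F+I)$ satisfies $(x,t)=P_K(-F(x,t))$, that is, $t=m(t)$ and $x=P_B(m(t)f(x))$. Hence $t=1$ and $x=f(x)$.

The proof in Section 2 avoids Brouwer's theorem by using pseudomonotonicity between arbitrary pairs of points in Lemma 2.1, and not only at a solution.
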